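# Guaranteeing Small Branching with Primary Effects: Bounded Problems in Invertible Domains with Smoothed Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primary effects reduce search when each literal is a primary effect of only a few operators. We prove that such a selection exists in *every* invertible domain, provided that problems have bounded size and the initial state is slightly random. Suppose that there are $n$ variables with boundedly many values, and that each operator mentions at most $w$ variables, for a constant $w$. In near-linear time we find a selection with branching factor $O(((h+\log(n/\epsilon))/\sigma)^{w-1})$. With probability $1-\epsilon$ over an initial state with noise rate $\sigma$, it preserves all problems whose goal and plan have total size at most $h$. The cost increase depends only on the number $k$ of effects per operator. The branching bound has the optimal worst-case order when $\log(n/\epsilon)\le h\le\sigma n$, and the cost increases $1,2,3,5,7$ for $k\le5$ are optimal. In the same model, for domains that need not be invertible, we determine the worst-case exponent of $n$ in the branching factor. For a constant cost increase and bounded cost ratios, we also give an efficient learner whose output is at most $\mathrm{poly}(h,1/\sigma,\log(n/\epsilon))$ times larger than the smallest complete selection.

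## 1 Introduction

### 1.1 The Promise of Primary Effects

A planner restricted by primary effects may use an operator only for the sake of certain designated effects. Fink and Yang [1993] formalized this restriction, introduced the *cost increase* as a measure of the loss in plan quality, and gave an algorithm that learns primary effects from examples. Their later article adds an efficiency analysis and experiments [Fink and Yang, 1997].

This work points to a tradeoff between branching and cost, but it leaves a basic question open: *when does a useful selection exist?* The learner may end up making nearly every effect primary. We then do not know whether the domain or the learner is at fault.

Related results do not answer this question. Haslum and Jonsson [2000] remove operators that sequences of other operators can simulate, but a domain may have no such operators. Bäckström *et al.* [2015] show that planning, parameterized by plan length, is fixed-parameter tractable if every literal has at most one achiever, and W[1]-hard even for operators with one precondition and one effect. There, a small number of achievers is an assumption about the domain. Bylander [1996] obtains efficient algorithms when the operators themselves are random.

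We allow worst-case operators, costs, and goals, and put randomness only in the initial state. This follows the approach of smoothed analysis [Spielman and Teng, 2004].

### 1.2 Overview of the Results

Let each operator mention at most $w$ of the $n$ variables and change at most $k$ of them. We treat $w$ and the number of values per variable as constants. A literal may then have on the order of $n^{w-1}$ achievers. Let $h$ bound the goal size plus the plan length, let $\sigma$ be the noise rate, and let $\epsilon$ be the allowed failure probability. Put
$$\kappa=\Theta\!\left(\frac{h+\ln(n/\epsilon)}{\sigma}\right).$$

Our main result, Theorem 1, replaces $n$ by $\kappa$. Every invertible domain, and every domain with $k\le2$, has a selection with branching factor $O(\kappa^{w-1})$ and constant cost increase on problems of size $h$. One selection serves all goals, including goals chosen after the initial state is seen. For constant $\sigma$ and $\epsilon$, the bound on backward search drops from $n^{O(h)}$ to $(h+\log n)^{O(h)}$. For other domains we obtain branching factor $O(n^{k-2}\kappa^{w-k+1})$.

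Theorem 2 gives the corresponding lower bounds. It shows that the size bound, the noise, and (for $k\ge3$) invertibility cannot simply be dropped. Theorem 3 identifies the exact cost increase at which a near-linear total number of primary effects becomes sufficient in invertible domains.

Theorem 4 concerns arbitrary domains with bounded cost ratios and a constant permitted cost increase. It gives a polynomial-time learner whose output is within a factor $\kappa^{O(1)}$ of the smallest complete selection.

The proofs draw on sunflowers [Erdős and Rado, 1960] and on intersection-closed families of sunflower cores [Füredi, 1983]. They also use the argument that a well-spread family has a member inside a random set [Rossman, 2014; Alweiss *et al.*, 2021]. We combine these ideas into a cost-respecting closure operation and show how to build justified plans from the closures.

## 2 A Motivating Example

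### 2.1 The Hoist Domain

A warehouse has $m$ crates and a hoist whose counterweight balances exactly two crates. Each crate, and the weight, is either up or down. Every pair of crates has two operators.

| operator | preconditions | effects | cost |
|---|---|---|---|
| lift$(x,y)$ | $x,y$ down; weight up | $x,y$ up; weight down | 1 |
| lower$(x,y)$ | $x,y$ up; weight down | $x,y$ down; weight up | 1 |

### 2.2 The Branching Problem

Suppose that all crates are down and the weight is up. Every plan for the goal $\{x\text{ up},\ y\text{ up}\}$ ends with lift$(x,y)$. A complete selection must therefore make "$x$ up" or "$y$ up" a primary effect of this operator. Hence some literal is primary for at least $(m-1)/2$ operators.

This initial state is exceptional. Set aside a small set $Z$ of crates as ballast. Make "$x$ up" primary for lift$(x,z)$ with $z\in Z$, and make "weight up" primary for lower$(z,z')$ with $z,z'\in Z$. If the state is somewhat random, we can usually find ballast crates $z_1,z_4$ that are down and $z_2,z_3$ that are up, none of them relevant to the problem. We then replace lift$(x,y)$ by
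$$(\text{lift}(x,z_1),\ \text{lower}(z_2,z_3),\ \text{lift}(y,z_4)).$$
Each step is used for a primary effect, and the cost increase is 3. We shall show that every invertible domain has an analogue of the ballast.

## 3 Formalizing the Guarantee

### 3.1 Domains, Selections, and Noise

A domain has $n\ge2$ variables, each with at most $d$ values. A *literal* assigns a value to a variable, and a *goal* is a consistent set of literals. An operator $\alpha$ has preconditions $Pre(\alpha)$, a nonempty set of effects $\mathit{Eff}(\alpha)$ disjoint from $Pre(\alpha)$, and a positive cost. It mentions at most $w$ variables and has at most $k\le w$ effects. We write $\alpha(S)$ for the result of applying it in a state $S$.

Operators are fully instantiated, and no two have the same preconditions and effects. Their number is $M=O(n^w)$. Asymptotic notation hides constants that depend on $d$ and $w$.

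A domain is *invertible* if every operator has a precondition on each variable that it changes, and exchanging the old and new values of these variables gives an operator $\alpha^{-1}$ of the same cost.

Let $(\beta_1,\dots,\beta_m)$ be a correct plan from $S$ to a goal $G$. Its *subgoals* are
$$N_m=G,\qquad N_{i-1}=(N_i-\mathit{Eff}(\beta_i))\cup Pre(\beta_i).$$
An effect of $\beta_i$ is *needed* if it belongs to $N_i$. We use three standard facts.

- **(R1)** $N_i$ holds after step $i$, and $N_0$ holds in $S$. This follows by backward induction. In particular, no effect of $\beta_i$ contradicts $N_i$.
- **(R2)** The plan is correct from every state that satisfies $N_0$. This follows from (R1) by forward induction.
- **(R3)** A step with no needed effect may be deleted, since then $N_i\subseteq N_{i-1}$. Deleting such steps from last to first leaves a correct plan in which every step has a needed effect.

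A *selection* designates some effects of operators as primary. Its *branching factor* is the largest number of operators that have the same literal as a primary effect. A correct plan is *primary-effect justified*, or simply *justified*, if every step has a needed primary effect. This is the notion of Fink and Yang [1993], stated in terms of subgoals.

**Definition 1** *A selection is $(h,C)$-complete at a state $S$ if, for every goal $G$ and every correct plan $\Pi$ from $S$ to $G$ with $|G|+|\Pi|\le h$, there is a justified plan from $S$ to $G$ of cost at most $C\cdot\mathrm{cost}(\Pi)$. It is $h$-complete at $S$ if this holds without the cost bound.*

**Definition 2** *A random state is $\sigma$-smooth if every variable takes each of its values with probability at least $\sigma$, conditionally on the values of all other variables.*

For example, take any distribution of Boolean states and flip each variable independently with probability $\sigma\le1/2$. The result is $\sigma$-smooth.

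### 3.2 Existence of Selections with Small Branching

Define
$$T_0=0,\qquad T_k=\max_{1\le a\le k}\bigl(a+(a-1)T_{k-a}\bigr).$$
The values for $k=1,\dots,6$ are $1,2,3,5,7,10$. Replacing $(k,a)$ by $(k+1,a+1)$ shows that the sequence increases, and $T_k\ge k$. With $\gamma=4^{1/5}$ we have $4(\gamma^a-a+1)\ge\max(0,4-a)$ for all integers $a\ge1$, so induction gives $T_k\le4\gamma^k-2$.

Throughout, $h\ge1$, $0<\epsilon<1$, and
$$\kappa=\lceil c\,(h+\ln(n/\epsilon))/\sigma\rceil,$$
where $c$ is a sufficiently large constant depending on $d$ and $w$.

**Theorem 1** *Given a domain and $\kappa$, we can compute in $O(M\log M)$ operations a selection that is $(h,C)$-complete, with probability at least $1-\epsilon$, at any $\sigma$-smooth random state. The following bounds hold.*

**[Invertible domains]** *The branching factor is $O(\kappa^{w-1})$, and $C=T_k$.*

**[All domains]** *The branching factor is $O(\kappa^{w-1})$ if $k\le2$ and $O(n^{k-2}\kappa^{w-k+1})$ if $k\ge3$, and $C=k$.*

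*In both cases the justified plan that replaces $\Pi$ has at most $C|\Pi|$ steps.*

We prove the theorem in Section 4. To see what it means for search, consider a planner that regresses the goal through operators with a needed primary effect, to depth $Ch$. Each subgoal has at most $wCh$ literals. With branching factor $b$, the planner visits at most $(wChb+1)^{Ch}$ nodes. If the domain is invertible or $k\le2$, and $\sigma,\epsilon$ are constant, this is $(h+\log n)^{O(h)}$.

## 4 Automatically Finding the Selection

### 4.1 Cores and Their Suppliers

The *part* of an operator on a variable consists of that variable together with the operator's precondition and effect on it, one of which may be absent. A part is *active* if it has an effect. We identify an operator with its set of parts.

A *fragment* is a subset of an operator, possibly empty. Fragments can be executed just as operators are. We write $Var(B)$ for the variables of a fragment $B$. If an operator $\beta$ properly contains $B$, we call $\beta-B$ its *petal* over $B$.

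For each fragment $B$, the procedure *Build_Lists* in Table 1 collects cheap operators that contain $B$ and have well-spread petals. For a set $Q$ of variables, define
$$load_B(Q)=\sum_{\beta\in List(B):\ Q\subseteq Var(\beta-B)}\kappa^{-|\beta-B|}.$$
Call $Q$ *$B$-heavy* if $load_B(Q)\ge\kappa^{-|Q|}$. Inside the procedure this refers to the current list, and elsewhere to the final list. A list is *full* if the empty set is heavy.

```
Build_Lists
1a. sort the operators by increasing cost
    (in an invertible domain, keep each operator next to its inverse)
2a. for every fragment B do
3a.    List(B) := empty
4a.    for every operator β that properly contains B, in sorted order, do
5a.       if no subset of Var(β − B), including ∅, is B-heavy
6a.          then append β to List(B)

Select(z)          {the closure cl is defined in Section 4.3}
1b. for every operator α and every set Z of 1 to z active parts of α do
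2b.    mark the effects of Z in the core cl_α(Z)
3b. make each marked effect of each core primary for all its suppliers
```

Table 1: Selection algorithm

The load of $Q$ grows only while $Q$ is not heavy, and by at most $\kappa^{-|Q|}$ at a time. Therefore
$$load_B(Q)<2\kappa^{-|Q|}.\tag{1}$$
Also, every $B$-heavy set is disjoint from $Var(B)$.

**Definition 3** *A fragment $B$ is a* core *if it is an operator or has a full list. Its set of* suppliers *is $\{B\}$ in the first case and $List(B)$ in the second. If both cases apply, we take a set whose largest cost is smaller. The* price *of $B$ is the largest cost of a supplier.*

By (1) with $Q=\emptyset$, a core $B$ has at most $2\kappa^{w-|B|}$ suppliers.

**Lemma 1** *If $B\subseteq\alpha$ and $Var(\alpha)$ contains no nonempty $B$-heavy set, then $B$ is a core of price at most $\mathrm{cost}(\alpha)$.*

**Proof** This is immediate if $B=\alpha$. Otherwise $\alpha$ was not appended to $List(B)$, because that would have made $Var(\alpha-B)$ heavy. The only possible reason for rejecting it is that $\emptyset$ was already heavy. So the list is full, and all its members precede $\alpha$. □

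An *extension step* replaces a set $U$ of variables by $U\cup Q$, where $Q$ is $B$-heavy for some fragment $B$ with $Var(B)\subseteq U$. An *extension* of $U$ is the result of zero or more such steps.

**Lemma 2** *If $|U|$ and $i$ are bounded by constants, then $U$ has $O(\kappa^i)$ extensions with $i$ new variables.*

**Proof** Consider one step that adds $j\ge1$ variables. There are $O(1)$ choices of $B$ and of $Q_0=Q\cap U$. Each possible $Q$ has load at least $\kappa^{-|Q_0|-j}$. A petal contributes to at most $2^w$ loads, so by (1) the loads of these sets add up to at most $2^w\,load_B(Q_0)<2^{w+1}\kappa^{-|Q_0|}$. Hence there are at most $2^{w+1}\kappa^j$ choices of $Q$. Multiply over the steps, and sum over the $O(1)$ ways to divide $i$ among them. □

### 4.2 Planning with Cores

We next show that, from a typical state, cores can be used as if they were operators.

**Definition 4** *A state $S$ is $r$-robust if, for every full list and every set $R$ of at most $r$ variables, the list has an operator whose petal avoids $R$ and has its preconditions satisfied in $S$.*

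**Lemma 3** *There is a constant $c_0=c_0(d,w)$ such that, if $r\ge1$ and $\kappa\ge c_0(r+\ln(n/\epsilon))/\sigma$, then a $\sigma$-smooth state $S$ is $r$-robust with probability at least $1-\epsilon$.*

**Proof** Fix a full list. A uniformly random state satisfies the preconditions of a given petal with probability at least $d^{-w}$. Since the load of $\emptyset$ is at least 1, there are a state $S^*$ and a size $j\in\{1,\dots,w\}$ such that $S^*$ satisfies at least $\eta\kappa^j$ petals of size $j$, where $\eta=d^{-w}/w$. Let $\mathcal F$ be the family of their variable sets. These sets are distinct, since each becomes heavy when its operator is appended. By (1), any set $Q$ lies in at most $2\kappa^{j-|Q|}$ members of $\mathcal F$.

Write $A_p$ for a random set that contains each variable independently with probability $p$. Reveal $S$ one variable at a time. Each variable agrees with $S^*$ with conditional probability at least $\sigma$. We may therefore couple $S$ with $A_\sigma$ so that $S$ and $S^*$ agree on $A_\sigma$.

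If robustness fails for our list, then some set of at most $r$ variables meets every member of $\mathcal F$ contained in $A_\sigma$. Let $\rho$ be the probability of the latter event. Deleting each element of $A_\sigma$ with probability $1/2$ gives $A_p$ with $p=\sigma/2$. Hence
$$\Pr[A_p\text{ contains no member of }\mathcal F]\ge2^{-r}\rho.$$

Janson's inequality [Janson *et al.*, 2000, Theorem 2.14] bounds the left side by $\exp(-\mu^2/2\Delta)$. Here $\mu=|\mathcal F|p^j$, and $\Delta$ is the sum of $p^{|P\cup P'|}$ over ordered pairs of intersecting members of $\mathcal F$, including equal pairs. We have $\mu\ge\eta(\kappa p)^j$. Grouping pairs by $Q=P\cap P'$ and using $\kappa p\ge1$ gives
$$\Delta\le\sum_{P\in\mathcal F}p^j\sum_{\emptyset\ne Q\subseteq P}2(\kappa p)^{j-|Q|}\le2^{w+1}\mu\,(\kappa p)^{j-1}.$$
Thus $\rho\le2^r\exp(-\eta\kappa\sigma/2^{w+3})$. A union bound over the $O(n^w)$ fragments completes the proof. □

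A *core plan* is a sequence of cores, executed as operators. Its subgoals and needed effects are defined as before, and (R1)–(R3) apply.

**Lemma 4** *Let $(K_1,\dots,K_m)$ be a correct core plan from an $r$-robust state $S$ to $G$, where $|G|+wm\le r$. Then we can replace each core by a supplier so that the plan stays correct and every needed effect stays needed.*

**Proof** Choose the suppliers in order. A core that is its own supplier is left alone. For any other core, choose a supplier whose petal is satisfied in $S$ and avoids the variables of $G$, of all the cores, and of the earlier petals. At most $|G|+wm$ variables are excluded, so robustness permits this choice.

Each petal variable occurs in only one step, so its precondition still holds when that step is reached. On all other variables, the two plans have the same states and the same subgoals. □

Suppose that some effects of cores are *marked*, and that each marked effect is primary for all suppliers of its core. Call a correct core plan *justified* if every step has a needed marked effect.

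**Lemma 5** *Let $L\ge1$. Suppose that for every operator $\alpha$, every state $S$ in which it is applicable, and every set $N$ of literals true in $\alpha(S)$, there is a justified core plan from $S$ to $N$ with at most $L$ steps, each of price at most $\mathrm{cost}(\alpha)$. Then the selection is $(h,L)$-complete at every $wLh$-robust state, and plan length grows by a factor of at most $L$.*

**Proof** Let $(\alpha_1,\dots,\alpha_m)$ pass through states $S_0,\dots,S_m$ and achieve $G$, with $|G|+m\le h$. Put $G_m=G$. For $i=m,\dots,1$, apply the hypothesis to $\alpha_i$, $S_{i-1}$, and $G_i$. Let $G_{i-1}$ be the initial subgoal of the resulting core plan. By (R1) it holds in $S_{i-1}$, so the process can continue.

By (R2), the concatenation of these core plans is correct from $S_0$. Its subgoals are those of its pieces, so it is justified. It has at most $Lm$ steps, and its total price is at most $L$ times the original cost. Since $|G|+wLm\le wLh$, Lemma 4 turns it into the required plan. □

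### 4.3 Closures and the Branching Factor

**Definition 5** *A fragment $A\subseteq\alpha$ is* closed *in $\alpha$ if, for every $B\subseteq A$, every $B$-heavy subset of $Var(\alpha)$ lies in $Var(A)$.*

The operator $\alpha$ is closed in itself, and an intersection of closed fragments is closed. Hence each $Z\subseteq\alpha$ has a smallest closed superset $cl_\alpha(Z)$. We write $cl_\alpha(x)$ when $Z=\{x\}$. Closures have two properties.

1. *Every closed fragment is a core of price at most $\mathrm{cost}(\alpha)$.* Take $B=A$ in the definition. Since $A$-heavy sets avoid $Var(A)$, Lemma 1 applies.
2. *$Var(cl_\alpha(Z))$ is an extension of $Var(Z)$.* We reach the closure by repairing violations of the definition one at a time, and each repair is an extension step.

We run *Select*$(z)$ with $z=1$ for the first part of Theorem 1, and with $z=\max(1,k-1)$ for the second.

**Branching factor** Fix a literal. There are $O(n^{i-1})$ fragments $Z$ of size $i$ that have this literal as an effect. A bounded set of variables carries only $O(1)$ fragments. So, by Lemma 2, each $Z$ has $O(\kappa^{j-i})$ distinct closures of size $j$, *over all operators together*. Each of these closures has at most $2\kappa^{w-j}$ suppliers. The literal is therefore primary for
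$$O\Bigl(\sum_{i=1}^{z}n^{i-1}\kappa^{w-i}\Bigr)$$
operators. This gives the stated bounds when $\kappa\le n$. When $\kappa>n$, they follow from the trivial bound $O(n^{w-1})$.

**Running time** Each operator has at most $2^w$ fragments. Building all lists, computing all closures, and passing the marks to suppliers takes $O(M)$ arithmetic and dictionary operations. With sorting and balanced search trees, the total is $O(M\log M)$.

### 4.4 Completeness and Cost Increase

By Lemmas 3 and 5, it remains to verify the hypothesis of Lemma 5. Fix $\alpha$, $S$, and $N$. Let $E$ be the set of active parts of $\alpha$, and let $X\subseteq E$ consist of those whose effects are in $N$. Since $N$ is true in $\alpha(S)$, it does not mention the variables of $E-X$. So we achieve $N$ by producing exactly the effects of any $D$ with $X\subseteq D\subseteq E$. If $X$ is empty, the empty plan suffices.

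**All domains** If $1\le|X|\le z$, use the single core $cl_\alpha(X)$. Otherwise $X=E$ and $|E|=k\ge2$, and there are two cases.

- Some distinct $x,y\in E$ satisfy $y\in cl_\alpha(x)$. Then $cl_\alpha(E-\{y\})$ contains $E$ and has a marked effect in $N$, so we use this core.
- Each $cl_\alpha(x)$ with $x\in E$ has $x$ as its only active part. Then none of these $k$ cores changes a variable mentioned by another. We apply them in any order, and each is justified by the effect of its part $x$.

This verifies the hypothesis with $L=k$.

**Invertible domains** We extend inversion to parts and fragments, with inactive parts unchanged. The $B$-heavy and $B^{-1}$-heavy sets coincide. This is trivial if $B$ has no active part. Otherwise at most one operator of each inverse pair contains $B$, so the scans for $B$ and $B^{-1}$ meet mutually inverse operators in the same order. Consequently,
$$cl_{\alpha^{-1}}(x^{-1})=cl_\alpha(x)^{-1}.\tag{2}$$

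For $x\in E$, put $D_x=E\cap cl_\alpha(x)$. Then $x\in D_x$, and $y\in D_x$ implies $D_y\subseteq D_x$.

**Lemma 6** *Let $\alpha$ be an operator of an invertible domain, let $X$ be a set of its active parts, and let $D=\bigcup_{x\in X}D_x$. There is a core plan $\Pi(\alpha,X)$ with the following properties.*

1. *It has at most $T_{|D|}$ steps. Each has price at most $\mathrm{cost}(\alpha)$ and changes only variables of $D$.*
2. *It is executable whenever the preconditions of $D$ and of the inactive parts of $\alpha$ hold, and it produces exactly the effects of $D$.*
3. *It is justified for every goal that it achieves and that contains the effects of $X$.*

**Proof** We use induction on $|D|$, for all operators at once. If $D$ is empty, take the empty plan. Otherwise choose a minimal subset $\{x_1,\dots,x_a\}$ of $X$ such that the sets $D_{x_i}$ cover $D$. Minimality gives $x_i\notin D_{x_j}$ for $i\ne j$. For $i\ge2$, let
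$$J_i=D_{x_i}\cap(D_{x_1}\cup\dots\cup D_{x_{i-1}}).$$
This set contains none of $x_1,\dots,x_a$, so $|J_i|\le|D|-a$. Moreover, $J_i=\bigcup_{y\in J_i}D_y$. By (2) and induction, the plan $\Pi_i=\Pi(\alpha^{-1},J_i^{-1})$ has at most $T_{|D|-a}$ steps and undoes exactly $J_i$. Define
$$\Pi(\alpha,X)=\bigl(cl_\alpha(x_1),\ \Pi_2,\ cl_\alpha(x_2),\ \dots,\ \Pi_a,\ cl_\alpha(x_a)\bigr).$$

Its length is at most $a+(a-1)T_{|D|-a}\le T_{|D|}$. Its cores are closed in $\alpha$ or in $\alpha^{-1}$, which have equal cost, and they change only variables of $D$. This proves the first property.

The variables of inactive parts never change. After the displayed step $cl_\alpha(x_{i-1})$, exactly the variables of $D_{x_1}\cup\dots\cup D_{x_{i-1}}$ have their new values. The plan $\Pi_i$ restores those that belong to $D_{x_i}$, which makes $cl_\alpha(x_i)$ applicable. This proves the second property.

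The effect of $x_i$ is marked in $cl_\alpha(x_i)$ and belongs to the goal. No later step changes its variable, so it is needed. Finally, all effects of $J_i^{-1}$ are preconditions of $cl_\alpha(x_i)$. They therefore belong to the subgoal at the end of $\Pi_i$, and the steps of $\Pi_i$ are justified by induction. □

Lemma 6 verifies the hypothesis of Lemma 5 with $L=T_k$. This completes the proof of Theorem 1. □

## 5 Limits of Branching and Cost

### 5.1 Lower Bounds on the Branching Factor

The following bounds hold however large a cost increase we allow.

**Theorem 2**

**[Invertible domains]** *Let $w\ge2$, let $h$ be sufficiently large in terms of $w$, and let $\sigma\le1/3$ and $n\ge h/\sigma$. There are an invertible domain with $k=1$ and $d=3$, and a $\sigma$-smooth distribution, for which every selection that is $h$-complete with probability at least $7/8$ has branching factor $\Omega((h/\sigma)^{w-1})$.*

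**[All domains]** *Let $w=k\ge3$ and $n\ge k$. There is a Boolean domain in which every selection that is $k$-complete at more than a $1-2^{-k}$ fraction of the states has branching factor $\Omega(n^{k-2})$.*

**Proof** (1) Let $m=\lfloor h/(16\sigma)\rfloor$. Use a Boolean variable $y$ and variables $x_1,\dots,x_m$ with values *on*, *off*, and *dead*. The remaining variables are unused. While $y=0$, any $x_i$ may be switched between on and off. For each set $A$ of $w-1$ indices, an operator $\alpha_A$ changes $y$ from 0 to 1, provided that $x_i$ is on for all $i\in A$. We also include its inverse.

Initially the variables are independent. Each $x_i$ is on with probability $\sigma$ and off with probability $\sigma$, and the other variables are uniform. Let $I$ be the set of indices of the $x_i$ that are not dead. The mean of $|I|$ is between $h/8-1$ and $h/8$. For large $h$, Chebyshev's inequality gives $w-1\le|I|\le h/4$ with probability at least $1/2$.

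Suppose that this holds and that $y=0$. For $A\subseteq I$, consider the goal "$y=1$, and $x_i$ is off for all $i\in I-A$." It has a plan for which $|G|+|\Pi|\le2|I|+2\le h$. In any correct plan, no $x_i$ changes after the last change of $y$. That last change must therefore be made by $\alpha_A$, whose only effect must be primary.

Given $|I|$, a random $(w-1)$-subset of $I$ is uniform among all $(w-1)$-sets. If $y=1$ is primary for fewer than half of the operators $\alpha_A$, the selection thus fails with probability greater than $1/8$. So the branching factor is at least $\frac12\binom m{w-1}$.

(2) Take a variable $y$ and $k-1$ groups of $q=\lfloor(n-1)/(k-1)\rfloor$ variables. For each choice of one variable from every group, an operator changes these variables and $y$ from 0 to 1. No executable plan has more than one step.

Each operator is applicable in a $2^{-k}$ fraction of the states. In those states it is the only way to make its $k-1$ group variables true, so one of these effects must be primary. There are $q^{k-1}$ operators and only $(k-1)q$ such literals. □

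The first part matches Theorem 1 up to a constant factor when $h\ge\ln(n/\epsilon)$. If $h/\sigma=n$, it gives $\Omega(n^{w-1})$, the order of unrestricted branching. Thus no general reduction is possible without both a bound on problem size and some noise.

### 5.2 A Sharp Threshold for the Cost Increase

Let $\mathcal M$ be a family of sets that is closed under intersection, and let $F$ be its union. A *move* changes a current set by adding a member of $\mathcal M$ disjoint from it, or by removing a member contained in it. Let $\lambda(\mathcal M)$ be the least number of moves that lead from $\emptyset$ to $F$. Let $\lambda_k$ be the maximum of $\lambda(\mathcal M)$ over all such families with $|F|\le k$. Similar games, with further restrictions on the moves, appear in [Amarilli *et al.*, 2024] and [Wilhelm, 2026].

The recursion of Lemma 6, with $D_x$ the smallest member containing $x$, shows that $\lambda_k\le T_k$. The singletons together with $\emptyset$ show that $\lambda_k\ge k$. For $k\ge3$, take the sets $\{0\},\{0,1\},\dots,\{0,k-1\}$. We must add the element 0 at least $k-1$ times and remove it between additions, so $\lambda_k\ge2k-3$. Therefore
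$$\lambda_k=T_k=1,2,3,5,7\qquad\text{for }k=1,2,3,4,5.$$

**Theorem 3**

**[At the threshold]** *Every invertible domain has a selection with $O(n\kappa^{2w})$ primary effects in total that is $(h,\lambda_k)$-complete, with probability at least $1-\epsilon$, at any $\sigma$-smooth random state.*

**[Below the threshold]** *Let $w=k\ge2$ and $C<\lambda_k$. For arbitrarily large $n$ there is an invertible Boolean domain with unit costs in which every selection that is $(k+1,C)$-complete at more than a $1-2^{-k}$ fraction of the states has at least $(n/k)^{1+1/k}$ primary effects.*

**Proof** (1) For each operator $\alpha$, consider all intersections of one or more closures $cl_\alpha(x)$ of active parts. They are closed, so they are cores of price at most $\mathrm{cost}(\alpha)$. Mark all their effects and make these effects primary for their suppliers.

There are $O(n\kappa^{w-1})$ closures of single parts. Each has at most $2^w$ subsets, and each core has at most $2\kappa^w$ suppliers. This gives the size bound.

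The sets of active parts of these cores form an intersection-closed family whose union is the set of all active parts of $\alpha$. Take a shortest sequence of moves for this family. Perform each addition by a corresponding core and each removal by its inverse, whose effects are also marked by (2). This leads from $S$ to $\alpha(S)$ in at most $\lambda_k$ steps. For any $N$ true in $\alpha(S)$, (R3) makes this core plan justified. Lemmas 3 and 5 finish the argument.

(2) Let $\mathcal M$ attain $\lambda_k$. Since $\lambda_k\ge2$, its union $F$ is not a member. Choose members $A_1,\dots,A_a$ that cover $F$, with $2\le a\le k$. For $e\in F$ and $u\in\{1,\dots,q\}^a$, introduce the variable
$$v(e,u)=\bigl(e,\ (u_i)_{i:\,e\notin A_i}\bigr),$$
where equal names denote the same variable. Then $q\le n\le kq^{a-1}$. Let $\alpha_u$ change all the variables $v(e,u)$, $e\in F$, from 0 to 1, and include its inverse. This is the usual realization of a closure system by functional dependencies [Armstrong, 1974].

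For $u'\ne u$, we have $v(e,u)=v(e,u')$ exactly when $e\in\bigcap_{i:\,u_i\ne u'_i}A_i$. Hence both $\alpha_{u'}$ and its inverse act on the set $\{e:v(e,u)=1\}$ as moves of $\mathcal M$.

Suppose that $\alpha_u$ has no primary effect. It is applicable in at least a $2^{-k}$ fraction of the states, and there the goal $\mathit{Eff}(\alpha_u)$ has a plan of cost 1. A justified plan cannot use $\alpha_u$. After its last use of $\alpha_u^{-1}$, if any, it must get from $\emptyset$ to $F$ by moves. Its cost is thus at least $\lambda_k>C$.

It follows that all $q^a$ operators $\alpha_u$ have a primary effect. For large $q$, we have $q^a\ge(n/k)^{a/(a-1)}\ge(n/k)^{1+1/k}$. □

For fixed $h\ge k+1$ and small fixed $\sigma$ and $\epsilon$, the worst-case number of primary effects therefore falls from $n^{1+\Omega(1)}$ to $n(\log n)^{O(1)}$ exactly at $C=\lambda_k$. In particular, the cost increase $T_k$ in Theorem 1 is optimal for $k\le5$.

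The threshold is not linear in $k$. A sequence of moves gives an inclusion–exclusion formula for $F$ whose coefficients have total absolute value at most the number of moves. For each $\delta>0$ and infinitely many $k$, Goaoc *et al.* [2015, Theorem 1.2] construct a set system with $k$ Venn regions for which this total is always $\Omega(k^{2-\delta})$. Taking one point from each region gives $\lambda_k=\Omega(k^{2-\delta})$ for these $k$. The growth rate $4^{k/5}$ in our bound on $T_k$ also occurs in their Example 2.6.

## 6 Learning a Near-Minimal Selection

A particular domain may admit a much smaller selection than the worst-case bounds suggest. We now use the same lists to compete with the best selection for the given domain. Invertibility is not required.

Fix $C\ge1$, and let $\mathrm{OPT}$ be the least number of primary effects in a selection that is $(h',C)$-complete for every $h'$ at every state. Such a selection exists, since by (R3) we may make all effects primary. Put
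$$\ell=\left\lfloor C\cdot\frac{\max_\alpha\mathrm{cost}(\alpha)}{\min_\alpha\mathrm{cost}(\alpha)}\right\rfloor.$$
In this section $\ell$ is a constant, and the hidden constants, including $c$, may depend on it. An *example* is a triple $(S,G,\Pi)$ in which $\Pi$ is a correct plan from $S$ to $G$ and $|G|+|\Pi|\le h$.

**Theorem 4** *Let $0<\delta<1$, and let examples be drawn independently from any distribution under which $S$ is $\sigma$-smooth. There is a polynomial-time learner with the following guarantees.*

**[Size]** *It selects $O(\mathrm{OPT}\cdot\kappa^{(\ell+1)w})$ primary effects.*

**[Sample complexity]** *It uses $O((\mathrm{OPT}+1)\,\epsilon^{-1}\log(n/\delta))$ examples.*

**[Accuracy]** *With probability at least $1-\delta$, its selection is such that a new example $(S,G,\Pi)$ has, with probability at least $1-2\epsilon$, a justified solution of cost at most $C\cdot\mathrm{cost}(\Pi)$.*

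**Proof** Let $Near(\alpha)$ be the set of cores whose variables lie in some extension of $Var(\alpha)$ with at most $\ell w$ new variables. It contains $\alpha$, and by Lemma 2 it has $O(\kappa^{\ell w})$ members. A *replacement* for $\alpha$ in $S$ is a plan of at most $\ell$ cores from $Near(\alpha)$, of total price at most $C\cdot\mathrm{cost}(\alpha)$, that leads from $S$ exactly to $\alpha(S)$.

The learner keeps a set $Y$ of cores, initially empty. For each step $\alpha$ of each example, it checks by enumeration whether $\alpha$ has a replacement, in the state where it is applied, that uses only cores of $Y$. If not, it makes an *update* by adding $Near(\alpha)$ to $Y$. It stops after
$$t=\lceil\epsilon^{-1}\ln((M+1)/\delta)\rceil$$
consecutive examples with no update, a stopping rule of the kind used in [Angluin, 1988] and [Fink and Yang, 1993]. It then makes all effects of all suppliers of cores in $Y$ primary. Since $\ell$ and $w$ are constants, each check takes polynomial time.

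Fix a selection of size OPT, and let $Y^*$ be the set of fragments of operators that have a primary effect in it. Then $|Y^*|\le2^w\,\mathrm{OPT}$. We claim that every operator $\alpha$, in every state $S$ where it is applicable, has a replacement that uses only members of $Y^*$.

Take the whole state $\alpha(S)$ as the goal. The fixed selection gives a justified plan $(\beta_1,\dots,\beta_j)$ of cost at most $C\cdot\mathrm{cost}(\alpha)$, so $j\le\ell$. Start with $U=Var(\alpha)$, and let $B_i$ denote the fragment of $\beta_i$ on the current set $U$. As long as some $Var(\beta_i)$ contains a nonempty $B_i$-heavy set, add that set to $U$. Each addition is an extension step that enlarges $U$, and at most $\ell w$ variables are added in all.

When the process ends, Lemma 1 shows that each $B_i$ is a core of price at most $\mathrm{cost}(\beta_i)$. The core plan $(B_1,\dots,B_j)$ acts on $U$ as the original plan does and changes nothing else. Since $Var(\alpha)\subseteq U$, it ends in $\alpha(S)$. This proves the claim.

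By the claim, each update adds a new member of $Y^*$ to $Y$. So there are at most $2^w\,\mathrm{OPT}$ updates and at most $(2^w\,\mathrm{OPT}+1)t$ examples. Each update adds $O(\kappa^{\ell w})$ cores with $O(\kappa^w)$ suppliers each, which gives the size bound.

An operator causes at most one update, because afterwards it is its own replacement. Hence at most $M+1$ sets $Y$ are tested. A set on which a random example causes an update with probability above $\epsilon$ survives $t$ examples with probability at most $e^{-\epsilon t}$. With probability at least $1-\delta$, the final set therefore has update probability at most $\epsilon$.

By Lemma 3, a new example then causes no update and has a $w\ell h$-robust initial state with probability at least $1-2\epsilon$. In that case we concatenate the replacements of its steps, apply (R3), and apply Lemma 4. The result is a justified plan of cost at most $C\cdot\mathrm{cost}(\Pi)$. □

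The sample bound of Fink and Yang [1993] is proportional to the total number of effects in the domain. Under our assumptions, it is proportional to the size of the best selection, up to a logarithmic factor, and the size of the output is controlled as well.

## 7 Conclusions

For problems of bounded size with smoothed initial states, good primary effects exist in every invertible domain with bounded operators and variable ranges. They can be found in near-linear time, without examples and without knowing the goals. The branching factor depends on the number of variables only through its logarithm, and the cost increase depends only on the number of effects per operator.

The model has two further limitations. First, we select effects of instantiated operators, not of operator schemas. Second, smoothness excludes distributions in which strict invariants tie several variables together. For such distributions the selections still work at every robust state, but we do not bound the probability of robustness.

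For $k\ge6$, the least cost increase that permits polylogarithmic branching for *every* literal lies between $\lambda_k$ and $T_k$. Its exact value remains open.
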